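# Score-Based Selection of Direct Causes with Heavy-Tailed Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian information criterion (BIC) and its reweighted version score a regression conditionally on its predictors. This suggests that their consistency does not depend on how the predictors are distributed. We show that it does, even for a correctly specified logistic model of fixed dimension fitted to IID data. With three treatments, the BIC can select a non-cause with probability tending to one. If the treatments have a finite moment of order $\alpha<2$, the largest number of treatments for which the BIC is always consistent lies between $2/(2-\alpha)$ and $10/(2-\alpha)$. With no moment condition and weights bounded by $w$, the critical penalty for a model with $s$ treatments is $w\lfloor (s-1)^2/4\rfloor\log n$, which is quadratic in the dimension. For unbounded weights, we find the critical exponent of a polynomial penalty.

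## 1 Introduction

The BIC charges $\frac12\log n$ for each parameter (Schwarz, 1978). In exponential families this is enough for consistency, because an unnecessary parameter raises the maximized log-likelihood by only $O_p(1)$ (Haughton, 1988).

Chen and Shpitser (2026) carry this reasoning over to the selection of direct causes in a marginal structural model (MSM; Robins et al., 2000). They first extend consistency of the BIC to conditional exponential families, explicitly assuming nothing about the law of the conditioning variables. They then define a reweighted BIC (rBIC), in which the treatments follow a law chosen by the analyst.

Their extension replaces the law of the predictors by its empirical distribution and invokes a theorem for models of fixed dimension. Unless the predictors have finite support, that dimension grows with $n$. If the Fisher information averaged over the predictors is finite, classical theory fills the gap. We ask what happens otherwise: *does consistency depend on the law of the treatments, and what is the smallest penalty that works for every law?*

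We study this question for the logistic MSM, the usual model for a binary outcome. Sections 2 and 3 give examples and definitions. Section 4 bounds the gain in likelihood from a spurious treatment, and Section 5 derives the consistent penalties. Proofs are in the Appendix.

Our contributions are the following.

- We give a single IID law with three treatments under which the classical BIC selects the wrong model with probability tending to one. No such law exists with two treatments.
- We show that finite variance is the exact moment threshold for consistency in all dimensions. Below it, we determine the admissible number of treatments within a factor of five.
- We find the critical penalty for arbitrary treatment laws and bounded weights, including its constant.
- We show that the polynomial penalty of the rBIC works for every treatment law when the weights have enough moments, and we find the critical exponent.

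**Related work.** Consistency results for generalized linear models impose conditions on the design (Foygel and Drton, 2011; Yang et al., 2019). Familiar failures of the BIC involve a growing dimension or a growing list of models (Berger et al., 2003; Chen and Chen, 2008). Here both are fixed. Lumley and Scott (2015) adapt the BIC to survey weights in regular models.

The closest work is that of Chardon et al. (2026). They show that the worst-case logistic log-likelihood ratio has order $d\log(en/d)$ in dimension $d\ge3$. We borrow their counting bound and their use of polynomial designs with rare outcomes. Their lower bound lets the true parameter change with $n$, and at a fixed parameter their IID polynomial design obeys Wilks' theorem. It also compares a model with the true parameter, whereas the BIC compares two fitted models. Our lower bounds use one fixed law and confine the whole gain to one added treatment. Our upper bound lowers their coefficient $s+1$, for $s$ treatments and an intercept, to $(1-\alpha/2)\lfloor (s-1)/2\rfloor$ at every fixed law.

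## 2 Motivating Examples

**Example 1 (Three Treatments).** Let $R\ge0$ satisfy $P(R>r)=1/(1+r)$, and put $T=\exp(e^{3R})$. Let $(V,X_1,X_2)$ equal one of

$$(R,\,T,\,-T^2),\qquad (2R,\,-T,\,0),\qquad (2R,\,0,\,-T),$$

chosen uniformly and independently of $R$. Define $A_1=X_1-X_2$, $A_2=-V-A_1$ and $A_3=X_2$. Suppose there is no confounding and $E[Y(\mathbf a)]=\operatorname{expit}(a_1+a_2)$.

The treatment $A_3$ has no effect. Adding it to the true model nevertheless raises the maximized log-likelihood by $(1+o_p(1))\log n$, twice what the BIC charges.

**Example 2 (Rare Large Weights).** Keep the same data. Give weight 10 to observations whose treatments lie outside a large ball, and a constant weight just below one to the others. The variance of these weights can be arbitrarily small, yet the gain from $A_3$ becomes $(10+o_p(1))\log n$.

Both claims are cases of Theorem 2.

## 3 Problem Setup

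**Background on the model.** Let $\mathbf A\in\mathbb R^k$ be the treatments and $Y$ a binary outcome, with

$$E[Y(\mathbf a)]=\operatorname{expit}\Big(\theta_0^*+\sum_{j=1}^k\theta_j^*a_j\Big).$$

The direct causes are indexed by $S^*=\{j\ge1:\theta_j^*\ne0\}$. Under the target distribution $q$, the treatments have a law $p^*$, and $Y$ given $\mathbf A=\mathbf a$ has the law of $Y(\mathbf a)$. We always assume that $p^*$ is not concentrated on an affine hyperplane, so that $\theta^*$ is identified.

The data are $n$ IID copies of $(\mathbf A,Y,W)$, where $W\ge0$ and

$$E[Wf(\mathbf A,Y)]=E_q[f(\mathbf A,Y)]\qquad\text{for all }f\ge0. \tag{1}$$

Oracle backdoor and frontdoor weights have this property, with $\mathbf A$ denoting the simulated treatments in the latter case. Ordinary logistic regression is the case $W\equiv1$.

For $0\le\alpha\le2$ and $w\ge1$, let $\mathcal P(k,\alpha,w)$ be the class of such laws with $E_q|\mathbf A|^\alpha<\infty$ and $W\le w$. The value $\alpha=0$ imposes no moment condition.

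**Background on scores.** For $S\subseteq[k]=\{1,\dots,k\}$, let

$$L_S=\sup_\theta\sum_{i=1}^nW_i\log p_\theta(Y_i\mid\mathbf A_i),\qquad \Lambda_S=L_S-\sum_{i=1}^nW_i\log p_{\theta^*}(Y_i\mid\mathbf A_i).$$

The supremum is over logistic models with an intercept and the treatments in $S$. A score subtracts from $L_S$ a penalty depending on $n$ and $s=|S|$. The BIC uses $\frac{s+1}2\log n$, and the rBIC uses $\frac{s+1}2n^\kappa$ with $0<\kappa<1$. Normalizing the weights to sum to $n$ multiplies all differences $L_S-L_{S'}$ by $1+o_p(1)$ and changes none of our conclusions.

**Goal of inference.** We want to recover $S^*$ in the sense used by Chen and Shpitser (2026).

**Definition 1 (Consistent Score).** A score is *consistent* at a law if it prefers $S_2$ to $S_1$ with probability tending to one whenever $S_2\supseteq S^*$ and either $S_1\not\supseteq S^*$ or $|S_1|>|S_2|$.

In all our counterexamples a larger model beats $S^*$ itself, so maximizing the score also fails.

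## 4 The Gain from a Spurious Treatment

We first bound how much any correct model can overfit.

**Theorem 1 (Upper Bound on the Gain).** *Fix a law in $\mathcal P(k,\alpha,w)$. If $S\supseteq S^*$ and $|S|=s\ge1$, then*

$$0\le\Lambda_S\le w\Big(1-\frac\alpha2\Big)\Big\lfloor\frac{s-1}2\Big\rfloor\log n+O_p(\log\log n).$$

One might expect this gain to be shared among the $s$ treatments. The next theorem shows that a single spurious treatment can account for all of it.

**Theorem 2 (Lower Bounds on the Gain).** *Fix $w\ge1$. Each law below has $S^*=[s-1]$ and strictly positive weights.*

*(i) For every $s\ge3$, there is a law in $\mathcal P(s,0,w)$ under which*

$$L_{[s]}-L_{S^*}=w\Big\lfloor\frac{s-1}2\Big\rfloor\log n+O_p(\log\log n).$$

*(ii) For every $s\ge4$ and $0<\alpha<2$, there is a law in $\mathcal P(s,\alpha,w)$ such that*

$$\limsup_{n\to\infty}P\big(L_{[s]}-L_{S^*}>c\log n\big)>0\qquad\text{for all }c<w\,\frac{1-\alpha/2}{1+2\alpha}\Big\lfloor\frac{s-2}2\Big\rfloor .$$

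## 5 Consistent Penalties

The two theorems determine how much the $s$-th treatment must be charged.

**Corollary 1 (Critical Penalty).** *Let $\lambda$ be increasing. The score $L_S-\lambda(|S|)\log n$ is consistent throughout $\mathcal P(k,0,w)$ if*

$$\lambda(s)-\lambda(s-1)>w\Big\lfloor\frac{s-1}2\Big\rfloor\qquad\text{for }s=1,\dots,k.$$

*It is inconsistent at some law in this class if the reverse strict inequality holds for some $s\le k$.*

The critical increments sum to $w\lfloor(s-1)^2/4\rfloor$. Adding this multiple of $\log n$ to the BIC penalty therefore gives a score that is consistent for every treatment law. No fixed multiple of the BIC penalty achieves this in all dimensions.

**Corollary 2 (Range of the Classical BIC).** *Let $k(\alpha)$ be the supremum of those $k$ for which the BIC is consistent throughout $\mathcal P(k,\alpha,1)$. Then $k(0)=2$, $k(2)=\infty$, and*

$$\frac2{2-\alpha}\le k(\alpha)<\frac{10}{2-\alpha}\qquad\text{for }0<\alpha<2.$$

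For instance, the BIC can fail with ten treatments that all have finite means. The conditional consistency statement of Chen and Shpitser (2026) thus needs a hypothesis on the predictors. Their polynomial penalty was introduced to absorb errors in estimated weights, but it also protects against heavy-tailed treatments.

**Theorem 3 (Consistency of the rBIC for Arbitrary Treatments).** *Let $\gamma>1$. If $1/\gamma<\kappa<1$, the rBIC is consistent at every law with $E[W^\gamma]<\infty$. If $0<\kappa<1/\gamma$, it is inconsistent at some such law with $k=1$.*

In particular, every $\kappa\in(0,1)$ works for bounded weights.

## 6 Conclusion

The law of the treatments matters for score-based selection even though it does not appear in the conditional likelihood. With bounded weights, finite variance is enough for a penalty proportional to $s\log n$. Under any weaker power moment, the penalty must have order $s^2\log n$. An analyst who is free to choose $p^*$ should therefore give it finite variance.

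Our constructions are extreme, and the results are asymptotic. For $0<\alpha<2$, Theorems 1 and 2 agree in order but not in their constants. We also leave open the cases of equality in Corollary 1 and Theorem 3, other outcome families, and estimated weights.

## References

- Berger, J. O., Ghosh, J. K., and Mukhopadhyay, N. (2003). Approximations and consistency of Bayes factors as model dimension grows. *J. Statist. Plann. Inference* 112.
- Chardon, H., Pathak, R., and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.
- Chen, J., and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika* 95.
- Chen, J. M., and Shpitser, I. (2026). Score-based methods for selecting direct causes in reweighted distributions. arXiv:2610.09100.
- Clarkson, K. L., and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4.
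- Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. (2015). Uniform sampling for matrix approximation. *ITCS*.
- Foygel, R., and Drton, M. (2011). Bayesian model choice and information criteria in sparse generalized linear models. arXiv:1112.5635.
- Haughton, D. (1988). On the choice of a model to fit data from an exponential family. *Ann. Statist.* 16.
- Lumley, T., and Scott, A. (2015). AIC and BIC for modeling with complex survey data. *J. Surv. Stat. Methodol.* 3.
- Prentice, R. L., and Pyke, R. (1979). Logistic disease incidence models and case-control studies. *Biometrika* 66.
- Robins, J. M., Hernán, M. A., and Brumback, B. (2000). Marginal structural models and causal inference in epidemiology. *Epidemiology* 11.
- Schwarz, G. (1978). Estimating the dimension of a model. *Ann. Statist.* 6.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
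- Wenocur, R. S., and Dudley, R. M. (1981). Some special Vapnik–Chervonenkis classes. *Discrete Math.* 33.
- Yang, X., Song, S., and Zhang, H. (2019). Law of the iterated logarithm and model selection consistency for GLMs with independent and dependent responses. arXiv:1908.03676.

# Appendix

Appendix A collects notation and lemmas. Appendix B proves the main results. The constants $c,C>0$ may depend on the dimension and the law, but not on $n$.

## A Background and Lemmas

### A.1 Notation and Cited Facts

Fix $S\supseteq S^*$. Put $d=|S|+1$, $Z_i=(1,\mathbf A_{i,S})$ and $u=\theta-\theta^*\in\mathbb R^d$. Let $(y_i,z_i)=(Y_i,Z_i)$ if $\theta^*\cdot Z_i\le0$, and $(y_i,z_i)=(1-Y_i,-Z_i)$ otherwise. Under $q$ and given the treatments, the $y_i$ are independent Bernoulli variables with means $p_i=\operatorname{expit}(\theta^*\cdot z_i)\le1/2$. We call $i$ a *surprise* if $y_i=1$.

Define

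$$\psi_p(t)=\log(1-p+pe^t),\qquad \ell_i(t)=y_it-\psi_{p_i}(t),\qquad \ell(u)=\sum_iW_i\,\ell_i(u\cdot z_i).$$

Then $\Lambda_S=\sup_u\ell(u)$. Each $\ell_i$ is 1-Lipschitz and vanishes at zero. It is decreasing if $y_i=0$. It is increasing and at most $\log(1/p_i)$ if $y_i=1$. We also write

$$p_i(t)=\frac{p_ie^t}{1-p_i+p_ie^t},\qquad h_i(t)=\big(\sqrt{p_i(t)}-\sqrt{p_i}\big)^2 .$$

A half-space is a set $\{x:v\cdot x>c\}$, where $v=0$ is allowed. We use three published facts.

- **(F1)** The strict positivity of $N$ affine functions on $\mathbb R^d$ follows at most $(N+1)^d$ patterns (Wenocur and Dudley, 1981, with Sauer's lemma).
- **(F2)** For $N$ points $z_i\in\mathbb R^d$ and independent uniform signs $\sigma_i$, we have $E\sup_H|\sum_{z_i\in H}\sigma_i|\le C\sqrt{N}$, where $H$ ranges over half-spaces and $C$ depends only on $d$ (Vershynin, 2018, Section 8.3).
- **(F3)** Half-spaces cut at most $C_{D,j}(N+1)^{\lfloor D/2\rfloor}$ subsets of size $j$ from $N$ labelled points in $\mathbb R^D$ (Clarkson and Shor, 1989). General position is unnecessary, since every such subset survives a small perturbation.

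### A.2 Localization

**Lemma 1 (Localization).**

*(a) For every $u$, $\ \ell(u)\le2\Lambda_S-\sum_iW_ih_i(u\cdot z_i)$.*

*(b) $h_i(t)\ge c_0p_i\min(1,t^2)$ for an absolute constant $c_0\in(0,1)$.*

*(c) If $t\ge b$ and $8\le e^b\le1/p_i$, then $h_i(t)\ge p_ie^b/8$.*

*(d) With probability tending to one, $\sum_iW_ih_i(u\cdot z_i)\ge cn\min(1,|u|^2)$ for all $u$. If $W\equiv1$, the probability is $1-O(1/n)$.*

*Proof.* We have $2\ell_i(t/2)-\ell_i(t)=-2\log\rho$, where $\rho$ is the Hellinger affinity of the Bernoulli laws with means $p_i$ and $p_i(t)$. Since $-2\log\rho\ge2(1-\rho)\ge h_i(t)$, part (a) follows by summation.

For $|t|\le1$, the derivative of $\sqrt{p_i(t)}$ is $\frac12\sqrt{p_i(t)}(1-p_i(t))\ge\sqrt{p_i/e}\,/(2+2e)$. Together with monotonicity, this gives (b). In (c), $p_i(t)\ge p_ie^b/2\ge4p_i$, so $h_i(t)\ge p_i(t)/4\ge p_ie^b/8$.

For (d), choose $r\ge1$ so that $E_q[p_1z_1z_1^\top1\{|z_1|\le r\}]$ is positive definite. By (1), the corresponding weighted sample average converges to this matrix. Part (b) then gives the claim for $|u|\le1/r$, and monotonicity along rays extends it to all $u$. Chebyshev's inequality gives the stated rate. ∎

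### A.3 Lemmas for a Fixed Design

In this subsection the $z_i\in\mathbb R^d$ and $p_i\in(0,1/2]$ are fixed, and the $y_i\sim\text{Bernoulli}(p_i)$ are independent. The first lemma is a slight extension of Lemma 2.2 of Chardon et al. (2026).

**Lemma 2 (Counting Bound).** *If $g_1,\dots,g_N$ are continuous and nondecreasing, then*

$$E\exp\sup_u\sum_{i=1}^N\ell_i(g_i(u\cdot z_i))\le(N+1)^d.$$

*Proof.* Take independent uniform variables $\varepsilon_i$ on $(0,1)$ and set $y_i(u)=1\{p_i(g_i(u\cdot z_i))>\varepsilon_i\}$. The exponential of the sum is the likelihood ratio of $y(u)$ against $y$. The expectation therefore equals

$$\sum_{e\in\{0,1\}^N}\sup_uP(y(u)=e)\le E\,\#\{y(u):u\in\mathbb R^d\}.$$

Given the $\varepsilon_i$, each $y_i(u)$ is the indicator of a half-space in $u$. Apply (F1). ∎

**Lemma 3 (Small Perturbations).** *For a fixed index set $I$ and fixed $w_i\in[0,w]$,*

$$E\sup\Big\{\sum_{i\in I}w_i\ell_i(u\cdot z_i):\ |u\cdot z_i|\le1\text{ for all }i\in I\Big\}\le 2wd.$$

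*Proof.* Put $\zeta=\sum_Iw_i(y_i-p_i)z_i$ and $\Sigma=\sum_Iw_ip_i(1-p_i)z_iz_i^\top$. For $|t|\le1$ we have $\psi_p''(t)\ge p(1-p)/e$. The sum is thus at most $u\cdot\zeta-u^\top\Sigma u/(2e)\le\frac e2\zeta^\top\Sigma^+\zeta$. Since $\operatorname{Cov}(\zeta)\preceq w\Sigma$, this has mean at most $ewd/2$. ∎

The next proof estimates leverage by subsampling, in the spirit of Cohen et al. (2015).

**Lemma 4 (Mass of the Movable Observations).** *Let $K\ge1$, and define*

$$U=\Big\{u:\sum_ih_i(u\cdot z_i)\le2K\Big\},\qquad J=\{i:|u\cdot z_i|>1\text{ for some }u\in U\}.$$

*Then $\sum_{i\in J}p_i\le24dK/c_0$.*

*Proof.* Include each $i$ in a random set $\Pi$ independently with probability $c_0p_i/(8K)$. The leverage of $i\in\Pi$ is $\sup_u(u\cdot z_i)^2/\sum_{j\in\Pi}(u\cdot z_j)^2$, and the leverages sum to at most $d$.

Fix $i\in J$ and $u\in U$ with $|u\cdot z_i|>1$. By Lemma 1(b), $\sum_{j\in\Pi\setminus\{i\}}\min(1,(u\cdot z_j)^2)$ has mean at most $1/4$. It is therefore at most $1/2$ with probability at least $1/2$, independently of whether $i\in\Pi$. On that event no term is truncated, so if $i\in\Pi$ its leverage is at least $2/3$. Taking expectations gives $d\ge\frac13\sum_Jc_0p_i/(8K)$. ∎

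The next proof uses case-control sampling, which preserves the logistic form (Prentice and Pyke, 1979).

**Lemma 5 (Capped Perturbations).** *Suppose $\sum_{i\in J}p_i\le M$. Let $M,B\ge1$ and $\tau=e^{-2B}/M$. Put $g_i(t)=\min(t,B)$ if $p_i<\tau$, and $g_i(t)=t$ otherwise. Then*

$$E\sup_u\sum_{i\in J}\ell_i(g_i(u\cdot z_i))\le d\log(1+M^2e^{2B})+C.$$

*Proof.* Let $\pi_i=\min(1,p_i/\tau)$, so that $\sum_J\pi_i\le M^2e^{2B}$. Write $y_i=\delta_i\tilde y_i$ with independent Bernoulli variables of means $\pi_i$ and $p_i/\pi_i$. If $p_i<\tau$, concavity of the logarithm gives $\psi_{p_i}\ge\pi_i\psi_\tau$. Hence, for all $i$,

$$\ell_i(g_i(t))\le\delta_i\big[\tilde y_ig_i(t)-\psi_{p_i/\pi_i}(g_i(t))\big]+(\delta_i-\pi_i)\phi(t),$$

where $\phi(t)=\psi_\tau(\min(t,B))$. When $p_i\ge\tau$ this is an equality, as $\delta_i=\pi_i=1$.

Set $t=u\cdot z_i$ and sum over $J$. By Lemma 2, applied given $\delta$, and Jensen's inequality, the supremum of the first sum has mean at most $d\log(1+M^2e^{2B})$.

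For the second sum, $\phi$ is nondecreasing with values in $[-2\tau,e^B\tau]$. Writing $\phi(t)=\phi(-\infty)+\int1\{t>c\}\,d\phi(c)$ bounds that sum by

$$3e^B\tau\,\sup_H\Big|\sum_{i\in J:\,z_i\in H}(\delta_i-\pi_i)\Big|.$$

By symmetrization and (F2), applied to the points with $\delta_i=1$, the supremum has mean at most $CMe^B$. Finally, $e^B\tau\cdot Me^B=1$. ∎

**Lemma 6 (Surprises in a Light Half-Space).** *Attach a point $x_i\in\mathbb R^D$ to each $i\in J$. Suppose $\sum_Jp_i\le M$ and $0<\mu\le1\le M$, and put $m=\lfloor D/2\rfloor$. Call a half-space $H$ light if $\sum_{x_i\in H}p_i\le\mu$. The probability that some light half-space contains more than $m$ surprises is at most $CM^m\mu$.*

*Proof.* We use the sampling method of Clarkson and Shor (1989). Let $\mathcal F$ be the family of $(m+1)$-sets of indices contained in a light half-space, and choose such a half-space $H_F$ for each $F\in\mathcal F$. The probability in question is at most $\sum_{F\in\mathcal F}\prod_{i\in F}p_i$.

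Only indices with $p_i\le\mu$ lie in light half-spaces. Include each of these in $\Pi$ independently with probability $p_i/(2\mu)$. The half-space $H_F$ cuts exactly $F$ from $\Pi$ with probability at least $\frac12\prod_{i\in F}\frac{p_i}{2\mu}$. By (F3),

$$\tfrac12(2\mu)^{-m-1}\sum_{F\in\mathcal F}\prod_{i\in F}p_i\le C\,E(|\Pi|+1)^m\le C(M/\mu)^m .$$

The last step holds because $|\Pi|$ is a sum of independent indicators with mean at most $M/\mu$, and $M/\mu\ge1$. ∎

### A.4 Passing to Weighted Samples

Let $\Lambda^{(N)}$ denote $\Lambda_S$ computed from $N$ unweighted IID observations from $q$.

**Lemma 7 (Transfer).** *For $b\ge1$ and $t\ge0$, put $\epsilon_b=E(W/b-1)_+$. Then*

$$E\big[(\Lambda_S/b-t)_+\,1\{\max_iW_i\le b\}\big]\le(1+\epsilon_b)^n\max_{N\le n}E_q(\Lambda^{(N)}-t)_+.$$

*Proof.* When $\max_iW_i\le b$, keep each observation independently with probability $W_i/b$. Let $\Lambda(I)$ be the unweighted statistic on the set $I$ of kept observations. Since $\ell(u)/b$ is the conditional mean of $\sum_I\ell_i(u\cdot z_i)$, Jensen's inequality bounds the left side by

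$$\sum_{I\subseteq[n]}E\Big[(\Lambda(I)-t)_+\prod_{i\in I}\frac{W_i}b\prod_{i\notin I}\Big(1-\frac{W_i}b\Big)_+\Big].$$

By (1), the term for $I$ equals $b^{-|I|}(1-1/b+\epsilon_b)^{n-|I|}E_q(\Lambda^{(|I|)}-t)_+$. The binomial theorem finishes the proof. ∎

## B Proofs of Theorems and Corollaries

### B.1 Proof Intuition for Theorem 1

Ordinary observations hold $\theta$ within about $n^{-1/2}$ of $\theta^*$. A fitted logit can then move substantially only if the treatments have size about $\sqrt n$ or more. There are at most about $n^{1-\alpha/2}$ such observations, so fitting one surprise among them gains at most about $(1-\alpha/2)\log n$.

The fitted surprises must share a light half-space. The intercept and the direction $\theta^*$ barely move the relevant logits, so this half-space lives in dimension $s-1$. It can hold only $\lfloor(s-1)/2\rfloor$ surprises.

### B.2 Proof of Theorem 1

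Put $m=\lfloor(s-1)/2\rfloor$. It suffices to prove that, for $W\equiv1$ and all large $n$,

$$E\big(\Lambda_S-m(1-\alpha/2)\log n\big)_+\le C\log\log n. \tag{2}$$

The theorem then follows from Markov's inequality and Lemma 7 with $b=w$ and $t=m(1-\alpha/2)\log n$. Here $\epsilon_w=0$, and Lemma 2 handles bounded $N$.

**Step 1: localization.** Let $K=(d+1)\log(n+1)$. By Lemma 2, both $P(\Lambda_S>K)$ and $E(\Lambda_S-K)_+$ are at most $1/n$. Define $U$ and $J$ as in Lemma 4. They depend only on the treatments. Set

$$M=24dK/c_0,\qquad B=(m+3)\log\log n,\qquad \tau=e^{-2B}/M.$$

By Lemma 1(a), Lemma 1(d) and a union bound, the following hold with probability $1-O(1/n)$:

- every $u$ with $\ell(u)\ge0$ lies in $U$;
- every $u\in U$ has $|u|\le\rho_n:=C\sqrt{(\log n)/n}$;
- every surprise has $p_i\ge n^{-2}$.

We work on this event. In particular, $|z_i|>1/\rho_n$ for all $i\in J$.

**Step 2: few surprises exceed the cap.** We claim that, outside a further event of probability $O(1/\log n)$, each $u\in U$ has at most $m$ surprises $i\in J$ with $p_i<\tau$ and $u\cdot z_i>B$.

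If $S^*=\emptyset$, then $p_i$ is a constant while $\tau\to0$, so there are none.

Otherwise the intercept direction $e_0$ and $\theta^*$ are linearly independent. Their orthogonal complement has dimension $s-1$. Let $x_i$ and $v$ be the projections of $z_i$ and $u$ onto it. Since $|e_0\cdot z_i|=1$ and $|\theta^*\cdot z_i|\le\log(1/p_i)$,

$$|u\cdot z_i-v\cdot x_i|\le C\rho_n\log n\le1\qquad\text{for }i\in J':=\{i\in J:n^{-2}\le p_i<\tau\}.$$

The surprises in question thus belong to $J'$ and lie in the half-space $\{v\cdot x>B-1\}$. Every index of $J'$ in this half-space has $u\cdot z_i>B-2$. By Lemma 1(c), their $p_i$ sum to at most $\mu=16Ke^{2-B}$. Lemma 6, applied to $J'$ given the treatments, proves the claim because $M^m\mu=O((\log n)^{-2})$.

**Step 3: the gain per surprise.** Let $G$ be the largest value of $\log(1/p_i)$ over surprises with $|z_i|>1/\rho_n$, or zero if there are none. Put $\nu=n^{1-\alpha/2}\log n$. Since $p\,(\log\frac1{\nu p})_+\le1/\nu$, Markov's inequality gives

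$$E(G-\log\nu)_+\le\frac n\nu P(|Z_1|>1/\rho_n)\le\frac{n\rho_n^\alpha}{\nu}E|Z_1|^\alpha\le C.$$

**Step 4: summing the contributions.** Let $\Xi_1$ be the supremum in Lemma 3 for the complement of $J$, and let $\Xi_2$ be the supremum in Lemma 5. Both are nonnegative, and $E(\Xi_1+\Xi_2)\le C\log\log n$.

For $t>B$ we have $\ell_i(t)\le\ell_i(B)+y_i\log(1/p_i)$. On the events of Steps 1 and 2, this gives

$$\Lambda_S\le\Xi_1+\Xi_2+mG.$$

The complement of those events contributes at most $K\cdot O(1/\log n)+E(\Lambda_S-K)_+=O(1)$ to the expectation. Step 3 now yields (2). ∎

### B.3 Proof Intuition for Theorem 2

We place rare outcomes on a polynomial curve, so that a polynomial with $m$ double roots can fit $m$ of them. The curve is so large that the required change in $\theta$ hardly affects ordinary observations.

We must also stop the true model from doing the same. We arrange for the useful coefficient vectors to be nonnegative, and add *guard* observations that forbid negative coefficients. The true model allows only coefficient vectors that sum to zero, so it cannot move. The spurious treatment removes this one constraint.

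### B.4 Proof of Theorem 2

**The common structure.** Let $D=s-1$. Each construction specifies the observed law of a pair $(V,X)\in[0,\infty)\times\mathbb R^D$. The treatments are its image under the invertible linear map

$$A_l=X_l-X_D\ \ (l<D),\qquad A_D=-V-\sum_{l<D}A_l,\qquad A_s=X_D.$$

There is no confounding, and the true logit is $A_1+\dots+A_D=-V$. Thus $S^*=[s-1]$, and the surprises are the observations with $Y_i=1$. The full model can add any function $a+bV+v\cdot X$ to the true logit. The true model can add exactly those with $\sum_lv_l=0$.

Choose a ball that $\mathbf A$ leaves with probability less than $1/w$. Set $W=w$ outside it. Inside it, set $W=w_0$, where $w_0\in(0,1]$ makes $E[W]=1$. Then (1) holds, with $p^*$ having density $W$ with respect to the observed law of $\mathbf A$.

**Lemma 8 (Guards).** *Suppose that, along a sequence of sample sizes, there are numbers $\Gamma=\Gamma_n$ such that the following hold with probability tending to one.*

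1. *For each $l\le D$, at least $(\log n)^2$ observations have $\log n<V_i\le(\log n)^3$ and $X_i=-t_ie_l$ with $t_i\ge\Gamma$.*
2. *Every observation with $V_i\le\log n$ has $|X_i|\le\Gamma/(\log n)^4$.*
3. *No observation with $V_i>\log n$ is a surprise.*

*Then $\Lambda_{S^*}=O_p(1)$ along that sequence.*

*Proof.* Consider the perturbations in the true model with $\ell(u)\ge0$. By Theorem 1 and Lemma 1(a), they satisfy $\sum_iW_ih_i(u\cdot z_i)=O_p(\log n)$ uniformly. By Lemma 1(d), they all have $|a|,|b|\le n^{-1/3}$ with probability tending to one.

An observation from condition 1 with a nonnegative fitted logit has $h_i\ge1/4$ for large $n$. So, with probability tending to one, for every such perturbation and every $l$ at least one of them has a negative fitted logit:

$$-V_i+a+bV_i-v_lt_i<0.$$

Hence $v_l\ge-2(\log n)^3/\Gamma$. Since the $v_l$ sum to zero, $|v|\le4D(\log n)^3/\Gamma$.

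By condition 2, the logits of the observations with $V_i\le\log n$ move by at most one. Lemma 3 bounds their contribution by $O_p(1)$. By condition 3, the others contribute at most $w\sum\log(1+e^{-V_i})\le w$. ∎

**Proof of (i).** Let $m=\lfloor D/2\rfloor$, and take $R$ and $T$ as in Example 1. Independently choose a stratum uniformly from $\{0,\dots,D\}$.

- In stratum 0, set $V=R$ and $X_l=-(-T)^l$ for $l=1,\dots,D$.
- In stratum $l\ge1$, set $V=2R$ and $X=-Te_l$.

The functions $1,R,T,\dots,T^D$ are linearly independent, so the law is not concentrated on a hyperplane.

We check Lemma 8 with $\Gamma=\exp(n^4)$. Each stratum has order $n/(\log n)^2$ observations with $(\log n)^2\le R\le2(\log n)^2$, which gives condition 1. If $V_i\le\log n$, then $T_i\le\exp(n^3)$, which gives condition 2. The expected number of surprises with $V_i>\log n$ is at most $P(V>\log n)\to0$, which gives condition 3. Thus $\Lambda_{S^*}=O_p(1)$.

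For the full model, put $r_n=\log n-3\log\log n$. The number of surprises in stratum 0 with $r_n\le R\le r_n+1$ is binomial with mean at least $c\log n$. Select the $m$ surprises in stratum 0 with the largest $R$, and call their $T$-values $t_1>\dots>t_m$. With probability tending to one, their $R$-values lie in $[r_n,\log n]$.

The density of $R$ is at most one, so with probability tending to one all sampled values of $R$ differ by at least $n^{-5/2}$. A selected value of $\log T$ then differs from every other sampled value by at least $e^{3r_n}n^{-5/2}\ge n^{1/3}$. Put $\epsilon=\exp(-n^{1/3})$. For every unselected $i$ and every $j$, the ratio $T_i/t_j$ is at most $\epsilon$ or at least $1/\epsilon$.

Take $a=b=0$, and define $v$ by the polynomial identity

$$Q(t)=(\log n)\Big[1-\prod_{j=1}^m(1-t/t_j)^2\Big]=-\sum_{l=1}^Dv_l(-t)^l .$$

Then $0\le v_l\le C(\log n)/t_m$. There are four kinds of observations.

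- A selected surprise has fitted logit $\log n-R_i\ge0$ and weight $w$. It contributes at least $w(r_n-\log2)$.
- An unselected observation in stratum 0 with $T_i>t_m$ has $Y_i=0$. One factor of the product is at least $(1/\epsilon-1)^2$ and the others are at least $(1-\epsilon)^2$. So $Q(T_i)\le0$, and its contribution is nonnegative.
- An observation in stratum 0 with $T_i<t_m$ has $|Q(T_i)|\le C\epsilon\log n$.
- In stratum $l\ge1$, the logit changes by $-v_lT_i\le0$. The contribution is nonnegative if $Y_i=0$. If $Y_i=1$, condition 3 gives $R_i\le\frac12\log n<r_n$, so the change has size at most $C\epsilon\log n$.

Since each $\ell_i$ is 1-Lipschitz, the total loss is at most $Cn\epsilon\log n\to0$. Thus $\Lambda_{[s]}\ge wm\log n-C\log\log n$ with probability tending to one. Theorem 1 supplies the matching upper bound. ∎

**Proof of (ii).** Let $m=\lfloor(s-2)/2\rfloor$, so that $2m+1\le D$. Let $\beta=(1-\alpha/2)/(1+2\alpha)\in(0,1)$. The law is a mixture of stages indexed by integers $n_1<n_2<\cdots$. For $n=n_j$, put

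$$N=n^\beta(\log n)^{-3},\qquad\Gamma_0=\sqrt n\,N^2,\qquad\Gamma=\Gamma_0(\log n)^5.$$

Stage $j$ has $D+1$ strata, each of probability $N/n$.

- In stratum 0, set $V=\log N$ and $X_l=-\Gamma_0(-\xi)^{l-1}$, where $\xi$ is uniform on $[1,2]$.
- In stratum $l\ge1$, set $V=2\log n$ and $X=-\Gamma e_l$.

The remaining probability forms stage 0, in which $(V,X)$ is uniform on $[0,1]^s$. Choose the $n_j$ to grow so fast that:

- $N>1$ in every stage, and stage 0 has positive probability;
- $\sum_j(\log n_j)^{-3}<\infty$;
- the stages after $j$ have total probability $o(1/n_j)$;
- $|(V,X)|^2\le\log\log n_j$ in all stages before $j$.

Stage $j$ contributes at most $C(N/n)\Gamma^\alpha=C(\log n_j)^{-3-\alpha}$ to $E_q|\mathbf A|^\alpha$. The law therefore belongs to $\mathcal P(s,\alpha,w)$.

Now let the sample size be $n=n_j$. With probability tending to one, no later stage is sampled, each stratum of stage $j$ has between $N/2$ and $2N$ observations, and its strata $l\ge1$ contain no surprise. The conditions of Lemma 8 then hold, so $\Lambda_{S^*}=O_p(1)$.

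The number of surprises in stratum 0 of stage $j$ converges to a Poisson variable with mean one. Condition on there being exactly $m$, an event with limiting probability $e^{-1}/m!$. Their locations $\xi_1,\dots,\xi_m$ are independent and uniform. Take $a=b=0$, and choose $v$ so that on this stratum

$$v\cdot X=\log N-N^2\prod_{r=1}^m(\xi-\xi_r)^2.$$

As a polynomial in $-\xi$, the product has bounded nonnegative coefficients and constant term at least one. Hence all $v_l\ge0$, and $|v|\le CN^2/\Gamma_0=C/\sqrt n$. Again there are four kinds of observations.

- Each of the $m$ surprises has fitted logit zero and contributes at least $w\log(N/2)$.
- Any other observation in this stratum loses at most $w\exp(-N^2\prod_r(\xi-\xi_r)^2)$. Let $g$ be the smallest gap between the $\xi_r$, with $g=1$ if $m=1$. The product is at least $(g/2)^{2m-2}\min_r(\xi-\xi_r)^2$. Locations are independent of outcomes, so the conditional mean loss per observation is at most $Cg^{1-m}/N$. The total loss is $O_p(1)$.
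- In the other strata of stage $j$, we have $Y_i=0$ and $v\cdot X_i\le0$. These contributions are nonnegative.
- Since $\psi_p''\le1/4$, the earlier stages together lose at most
$$|v|\,\Big|\sum W_i(Y_i-p_i)X_i\Big|+\frac w8|v|^2\sum|X_i|^2=O_p(\log\log n).$$

On this event, $\Lambda_{[s]}\ge wm\beta\log n-O_p(\log\log n)$, which proves (ii). ∎

### B.5 Proofs of Corollaries 1 and 2

We first exclude models that omit a direct cause. Suppose $\Lambda_{[k]}=o_p(n)$ and $S_1\not\supseteq S^*$. Every parameter in model $S_1$ is at distance at least $\min_{j\in S^*}|\theta_j^*|$ from $\theta^*$. Lemma 1(a) and (d), applied to the full model, give

$$P(\Lambda_{S_1}\le-cn)\to1. \tag{3}$$

Every $S_2\supseteq S^*$ has $\Lambda_{S_2}\ge0$, so it beats $S_1$ under any penalty that is $o(n)$.

If both models contain $S^*$ and $|S_2|<|S_1|=s$, then $L_{S_1}-L_{S_2}\le\Lambda_{S_1}$. By Theorem 1 and (3), the score is consistent throughout $\mathcal P(k,\alpha,w)$ whenever

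$$\lambda(s)-\lambda(s-1)>w(1-\alpha/2)\lfloor(s-1)/2\rfloor\qquad\text{for all }s\le k. \tag{4}$$

The laws of Theorem 2 extend to any $k\ge s$ by adding independent bounded treatments with no effect. Condition (4) and Theorem 2(i) therefore prove Corollary 1. For $s\le2$ the reverse inequality cannot hold, since $\lambda$ is increasing.

For the BIC, every increment is $1/2$. Corollary 1 gives $k(0)=2$, and (4) gives $k(2)=\infty$. For $0<\alpha<2$, condition (4) holds with $k=\lceil2/(2-\alpha)\rceil$. Conversely, let $m=\lfloor(1+2\alpha)/(2-\alpha)\rfloor+1$. Theorem 2(ii) makes the BIC inconsistent at some law for every $k\ge2m+2$. Hence

$$k(\alpha)\le2m+1\le\frac{8+\alpha}{2-\alpha}<\frac{10}{2-\alpha}.\qquad∎$$

### B.6 Proof of Theorem 3

Let $b=n^{1/\gamma}$. Both $nP(W>b)$ and $n\epsilon_b$ are at most $E[W^\gamma1\{W>b\}]\to0$. Lemma 7 with $t=0$, together with Lemma 2, gives

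$$\Lambda_{[k]}=O_p(n^{1/\gamma}\log n).$$

If $1/\gamma<\kappa<1$, the penalty dominates the gain of every correct model, and (3) excludes the incorrect ones.

If $\kappa<1/\gamma$, choose $\gamma'\in(\gamma,1/\kappa)$. Let $W$ be Pareto with tail index $\gamma'$ and mean one. Put $A=e^W$, and let $Y$ be an independent fair coin. Then (1) holds with $\theta^*=0$, and $E[W^\gamma]<\infty$.

The largest weight $W_{\max}$ and its gap $g$ to the second largest both have exact order $n^{1/\gamma'}$ in probability. Take intercept zero and slope $\pm e^{-W_{\max}}$, with the sign chosen to fit the observation of largest weight. Every other logit has size at most $e^{-g}$, so

$$\Lambda_{\{1\}}\ge W_{\max}\log(2\operatorname{expit}1)-e^{-g}\sum_iW_i\ge W_{\max}/3-o_p(1).$$

For the model with only an intercept, bounding the Kullback–Leibler divergence by the chi-squared divergence gives

$$\Lambda_\emptyset\le\frac{4\big(\sum_iW_i(Y_i-1/2)\big)^2}{\sum_iW_i}.$$

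Given the weights, the right side has mean $\sum W_i^2/\sum W_i$. For every $t$, this mean is at most $t+W_{\max}\sum W_i1\{W_i>t\}/\sum W_i$. It is therefore $o_p(W_{\max})$, because $E[W]<\infty$.

Thus $L_{\{1\}}-L_\emptyset\ge W_{\max}/4>n^\kappa$ with probability tending to one, and the rBIC selects a treatment that has no effect. ∎
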